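\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,booktabs,hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{example}[Th]{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\bxp}{\boxplus}
\newcommand{\bxt}{\boxtimes}
\newcommand{\bxd}{\boxdot}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}

\title[Inverse Cauchy transforms of free convolutions]{Counting the inverses of the Cauchy transform of a free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Free convolutions are computed by inverting Cauchy transforms, and the inverse is in general multi-valued. If two probability measures have $m$ and $n$ inverses at a non-real point, the addition formula offers $mn$ candidates for their free additive convolution. We determine which candidates are true inverses and show that there are at most $\max(m,n)$ of them. The same bound holds, with the appropriate transform, for multiplicative convolution on the half line and for rectangular convolution of compactly supported measures. We then give bounds that require no knowledge of the inverses of the inputs. The free compression of any measure by a factor $\alpha<1$ has fewer than $1/(1-\alpha)$ inverses. A measure supported in an interval of length $D$, convolved with a semicircle of variance $t$, can have $k\ge2$ inverses only if $t<D^2/k$. A free sum of any number of measures, each supported in an interval of length $D$, has a single-valued inverse once its variance reaches $2D^2$. These three bounds are sharp.
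\end{abstract}

\maketitle

\section{Introduction}

We determine how multi-valued the inverse Cauchy transform of a free convolution can be. The question comes from the numerical method of Olver and Nadakuditi \cite{ON}. Write
$$G_\mu(z)=\int\frac{\ud\mu(x)}{z-x}$$
for the Cauchy transform of a probability measure $\mu$ on $\R$. Their method evaluates
\begin{equation}\label{add}
G_{\mu_A\bxp\mu_B}^{-1}(y)=G_{\mu_A}^{-1}(y)+G_{\mu_B}^{-1}(y)-\frac1y
\end{equation}
on a cloud of points, discards the points at which the result lies in the wrong half plane, and fits a measure to what remains. Its justification assumes that the inverses on the right are single-valued. In \cite[Section 8]{ON}, multi-valuedness is singled out as the main obstacle to going further.

Suppose that the two inverses on the right of \eqref{add} take $m$ and $n$ values. The formula then produces $mn$ numbers, and one might expect the difficulty to compound with every convolution. For classical convolution it does: a measure with $n$ atoms has $n$ inverses, and the numbers of atoms generically multiply. We show that free convolution behaves in the opposite way. It never produces more inverses than the worse of its inputs has, and it often destroys all but one.

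\begin{Def}
Let $y\in\C\setminus\R$. The \emph{inverses} of $\mu$ at $y$ are the solutions of $G_\mu(z)=y$, repeated according to multiplicity. Their number is $N_\mu(y)$, and the \emph{valence} of $\mu$ is
$$\val\mu=\sup_y N_\mu(y)\in\{1,2,\ldots,\infty\}.$$
\end{Def}

By Rouch\'e's theorem, $\val\mu$ also bounds the number of solutions in $\C\setminus\supp\mu$ when $y$ is real. Thus $\val\mu=1$ says that $G_\mu$ is one-to-one off the support, which is the condition needed in \cite{ON}.

Table~\ref{tab} lists our bounds. For example, $\mu\bxp\mu$ has valence one for every $\mu$, however many atoms or intervals its support contains. So does every compression by a factor $\alpha\le\frac12$, and so does the free sum of any $200$ measures on $[0,1]$ whose variances are at least $0.01$. The bounds for $\bxp$ and $\bxd$ cannot be improved.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
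\begin{tabular}{lp{4.4cm}ll}
\toprule
Output & Assumptions & Inverses & Theorem\\
\midrule
$\mu_A\bxp\mu_B$ & none & $\le\max(m,n)$ & \ref{max}\\
$\mu_A\bxt\mu_B$ & on $[0,\infty)$, not $\delta_0$ & $\le\max(m,n)$ & \ref{mult}\\
$\mu_A\bxp_\lambda\mu_B$ & as for $\bxt$, compact supports & $\le\max(m,n)$ & \ref{rect}\\
\midrule
$\alpha\bxd\mu$ & $0<\alpha<1$ & $<1/(1-\alpha)$ & \ref{comp}\\
$\mu\bxp\nu$ & $\mu$ of diameter $\le D$, $\nu$ a semicircle of variance $t$ & $\le1$ or $<D^2/t$ & \ref{noise}\\
$\mu_1\bxp\cdots\bxp\mu_n$ & all diameters $\le D$, total variance $\ge2D^2$ & $\le1$ & \ref{clt}\\
\bottomrule
\end{tabular}
\medskip
\caption{The number of inverses of the output at a point. In the first three rows the inputs have $m$ and $n$ inverses there. In the second and third rows the Cauchy transform is replaced by the transforms $T$ and $H$ of Sections~\ref{secmult} and~\ref{secrect}. The diameter of a measure is that of its support.}
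\label{tab}
\end{table}

The closest earlier work is that of Chen and Olver \cite{CO}. For a compactly supported measure with a sufficiently regular density, they bound the valence by half the largest number of times that a horizontal line meets the graph of the density. They then compute all the inverses by contour integration. To apply their bound to a free convolution one must already know its density, and the bound is never less than the number of intervals in the support. Our bounds involve only the inputs and assume no regularity. The method of Cortinovis and Ying \cite{CY}, like that of \cite{ON}, assumes valence one.

Freely infinitely divisible measures and unimodal measures have valence one; see Franz, Hasebe and Schlei\ss inger \cite{FHS}. Hasebe and Ueda \cite{HU} proved that a measure of diameter $D$ becomes unimodal after convolution with a semicircle of variance $t\ge4D^2$. Theorem~\ref{noise} shows that the threshold for valence one is $D^2/2$, and gives the threshold for every other valence. That a long sum of small free summands shares the analytic features of the semicircle is the superconvergence of Bercovici and Voiculescu \cite{BV95}. Theorem~\ref{clt} gives the exact variance at which single-valuedness is guaranteed.

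\subsection{Weights, and the idea of the proofs}

Since $G_\mu(\bar z)=\overline{G_\mu(z)}$, we may take $y$ in the lower half plane $\C^-$. Put
$$\zeta=1/y,\qquad F_\mu=1/G_\mu.$$
The inverses at $y$ are the solutions of $F_\mu(z)=\zeta$ in the upper half plane $\C^+$.

\begin{Def}
The \emph{weight} of an inverse $z$ is $a=\Im z/\Im\zeta$, and its \emph{defect} is $1-a$. We number the inverses $z_1,z_2,\ldots$ so that their weights satisfy $a_1\ge a_2\ge\cdots$, and we call $z_1$ the \emph{leading} inverse.
\end{Def}

This numbering is possible because of the classical inequality
\begin{equation}\label{sum}
a_1+a_2+\cdots\le1
\end{equation}
(Proposition~\ref{sumadd}). The main idea is to treat the inverses at a fixed $y$ as if they were the atoms of a measure, with the weights as their masses. Bercovici and Voiculescu \cite{BV98} proved that the atoms of $\mu_A\bxp\mu_B$ come exactly from the pairs of atoms whose masses satisfy $a+b>1$, and have mass $a+b-1$. The inverses obey the same rule, and by \eqref{sum} few pairs can satisfy it. On the real line the weight becomes $1/F_\mu'$, and conditions of this kind appear in the descriptions of the support in \cite{BBH,MS}. The sharp thresholds come from a second ingredient, a set of inequalities between the weights, the variance and the diameter.

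\begin{remark}
The inverses are the non-real eigenvalues of the rank-one perturbation $f\mapsto xf+\zeta\int f\ud\mu$ of multiplication by $x$ on $L^2(\mu)$. The eigenvector is $1/(z-x)$, and the weight is the squared cosine of its angle with the constant function. This is why inverses locate the outliers of spiked random matrices, where one spike can create several outliers \cite{BBCF,Ro}.
\end{remark}

Section~\ref{secweights} contains the inequalities for the weights. Sections~\ref{secadd}--\ref{secrect} treat addition, multiplication, compression and rectangular convolution in turn; the last of these needs a different argument. The known facts that we use, including subordination, are stated in Appendix~\ref{app}. All measures called $\mu$ or $\nu$ are Borel probability measures on $\R$.

\section{Weights of the inverses of a compactly supported measure}\label{secweights}

Translating $\mu$ translates its inverses. Dilating $\mu$ by $c>0$ replaces $(z,\zeta)$ by $(cz,c\zeta)$, and reflecting it in the origin replaces $(z,\zeta)$ by $(-\bar z,-\bar\zeta)$. None of these operations changes the weights. We write
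$$\Lambda_D(\zeta)=D^2+2D|\Re\zeta|+|\zeta|^2,$$
and note that $\Lambda_D(\zeta)\le(D+|\zeta|)^2$. In the next three propositions, $\mu$ has diameter at most $D$, where $D>0$.

\begin{propo}\label{tilt}
Let $z$ be an inverse of $\mu$ at $1/\zeta$, with weight $a$. Then
$$\ud\mu'(x)=\frac{a|\zeta|^2}{|z-x|^2}\ud\mu(x)$$
is a probability measure with mean $m=z-a\zeta$ and variance $\sigma^2=a(1-a)|\zeta|^2$. Moreover,
\begin{align}
a(1-a)|\zeta|^2&\le D^2/4,\label{gap}\\
\Var\mu&\le(1-a)\Lambda_D(\zeta).\label{cost}
\end{align}
\end{propo}

\begin{proof}
Let $\xi(x)=\zeta/(z-x)$. The equation $G_\mu(z)=1/\zeta$ and its imaginary part give
$$\int\xi\ud\mu=1,\qquad\int|\xi|^2\ud\mu=\frac1a.$$
Hence $\mu'=a|\xi|^2\mu$ has mass one. Also
$$\int(z-x)\ud\mu'=a\zeta\int\bar\xi\ud\mu=a\zeta,\qquad\int|z-x|^2\ud\mu'=a|\zeta|^2,$$
which give the mean and the variance. A measure of diameter at most $D$ has variance at most $D^2/4$, so \eqref{gap} follows.

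Next, $1-a\xi(x)=(m-x)/(z-x)$ and $\int|1-a\xi|^2\ud\mu=1-a$. On the support, $|z-x|^2=|m-x+a\zeta|^2\le\Lambda_D(\zeta)$. Therefore
$$\Var\mu\le\int(x-m)^2\ud\mu=\int|1-a\xi|^2|z-x|^2\ud\mu\le(1-a)\Lambda_D(\zeta).\qedhere$$
\end{proof}

When $|\zeta|$ exceeds the diameter, the leading inverse takes most of the weight.

\begin{propo}\label{kth}
If $|\zeta|>D$, then $\mu$ has an inverse at $1/\zeta$, and
\begin{equation}\label{lead}
1-a_1\le\frac{D^2}{2|\zeta|^2}.
\end{equation}
For every $\zeta\in\C^+$ and every integer $k$ with $2\le k\le N_\mu(1/\zeta)$,
\begin{equation}\label{ak}
ka_k\le\min\left(1,\frac{D^2}{|\zeta|^2}\right).
\end{equation}
\end{propo}

\begin{proof}
Let $U=\{\zeta\in\C^+:|\zeta|>D\}$. Let $E$ be the set of $\zeta\in U$ for which some inverse has weight greater than $\frac12$. This set is open, because $F_\mu$ is an open map. It contains $F_\mu(iY)$ for large $Y$, because $F_\mu(iY)\sim iY$.

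It is also closed in $U$. Suppose that $\zeta_n\in E$ and $\zeta_n\to\zeta\in U$. The corresponding inverses are bounded, by the formula $z=m+a\zeta$. A subsequence therefore converges to an inverse at $1/\zeta$ of weight at least $\frac12$, and \eqref{gap} excludes the value $\frac12$. As $U$ is connected, $E=U$. Now \eqref{gap} with $a_1>\frac12$ gives \eqref{lead}.

The bound $ka_k\le1$ follows from \eqref{sum}. So does
$$ka_k\le2(k-1)a_k\le2(1-a_1),$$
which with \eqref{lead} proves \eqref{ak} when $|\zeta|>D$.
\end{proof}

Every inverse other than the leading one has weight at most $\frac12$. For such inverses we need a second bound on the variance.

\begin{propo}\label{light}
If $\mu$ has an inverse at $1/\zeta$ with weight $a\le\frac12$, then
$$\Var\mu+a\Lambda_D(\zeta)\le2D^2.$$
\end{propo}

\begin{proof}
By the symmetries above, we may assume that $D=1$, $\supp\mu\subset[0,1]$ and $\Re\zeta\ge0$. Take $\mu'$, $m$ and $\sigma$ from Proposition~\ref{tilt}. Then $0<\sigma\le\frac12$, and in particular $m<1$. Put $r=a\Re\zeta$. Since $a\le1-a$,
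\begin{equation}\label{small}
0\le r\le a|\zeta|\le\sigma,\qquad a|\zeta|^2=\frac{\sigma^2}{1-a}\le2\sigma^2\le\sigma.
\end{equation}
It follows that
$$|z-x|^2=|x-m-a\zeta|^2\le(x-m)^2-2r(x-m)+\sigma^2.$$
We have $\Var\mu\le\int x^2\ud\mu\le\int x\ud\mu$. Writing the last integral in terms of $\mu'$, and using $\int x(x-m)\ud\mu'=\sigma^2$, we obtain
$$\Var\mu\le\frac{1-a}{\sigma^2}\int x|z-x|^2\ud\mu'\le(1-a)\left(\frac1{\sigma^2}\int x(x-m)^2\ud\mu'-2r+m\right).$$
By the Cauchy--Schwarz inequality,
$$\sigma^4=\left(\int(1-x)(m-x)\ud\mu'\right)^2\le(1-m)\int(1-x)(x-m)^2\ud\mu',$$
so $\int x(x-m)^2\ud\mu'\le\sigma^2-\sigma^4/(1-m)$. Hence
$$\Var\mu\le(1-a)\left(2-(1-m)-\frac{\sigma^2}{1-m}-2r\right)\le(1-a)(2-2\sigma-2r).$$
By \eqref{small}, $a\Lambda_1(\zeta)\le a+2r+\sigma$. Adding the two estimates gives
$$\Var\mu+a\Lambda_1(\zeta)\le2-a-\sigma+2a\sigma+2ar\le2-a-\sigma+4a\sigma.$$
This is at most $2$, because $a\le\frac12$ and $\sigma\le\frac12$.
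\end{proof}

The following measures will show that our bounds are sharp.

\begin{propo}\label{extremal}
Let $k\ge2$ and $D,\epsilon>0$. There are a measure $\mu$ with $k$ atoms and diameter $D$, and a point $\zeta\in\C^+$ with $|\zeta-D|<\epsilon$, such that the $k$ inverses of $\mu$ at $1/\zeta$ coincide and have weight $1/k$.
\end{propo}

\begin{proof}
Define a rational self-map $B$ of $\C^+$ by
$$\frac{B(z)-i}{B(z)+i}=\left(\frac{z-i}{z+i}\right)^k,\qquad\hbox{so that}\qquad B(\cot\phi)=\cot k\phi.$$
For $0<\theta<\pi$, the function $F=k(B+\cot\theta)$ maps $\C^+$ to itself and satisfies $F(z)\sim z$ at infinity. It is therefore $F_\mu$ for a measure $\mu$ carried by its zeros
$$\cot\frac{j\pi-\theta}k,\qquad j=1,\ldots,k.$$
It takes the value $\zeta=k(i+\cot\theta)$ with multiplicity $k$ at $z=i$, where the weight is $1/k$. The diameter of $\mu$ is $\cot\frac{\pi-\theta}k+\cot\frac\theta k$. As $\theta\to0$, both the diameter and $\zeta$ are asymptotic to $k/\theta$. Take $\theta$ small and dilate.
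\end{proof}

\section{Free additive convolution}\label{secadd}

We first identify the true inverses among the candidates. In \cite[Theorems 2.2 and 2.3]{ON}, the sign of the imaginary part is used as the test for certain regular inputs of valence one. The test is in fact exact for all inputs and all branches.

\begin{Th}\label{rule}
Let $\mu=\mu_1\bxp\cdots\bxp\mu_n$ and $y\in\C^-$. Choose one inverse $z^{(j)}$ of each $\mu_j$ at $y$, in all possible ways, and form
$$z=z^{(1)}+\cdots+z^{(n)}-\frac{n-1}y.$$
The values that lie in $\C^+$ are exactly the inverses of $\mu$ at $y$, with their multiplicities. A choice gives such a value if and only if the defects of the $z^{(j)}$ add up to less than one, and their sum is then the defect of $z$.
\end{Th}

\begin{proof}
The statement about defects follows by taking imaginary parts. Defects are nonnegative, so if their sum is less than one, so is every partial sum. By induction it therefore suffices to treat two inputs $\mu_A,\mu_B$.

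Let $\omega_A,\omega_B$ be as in Theorem~\ref{sub}(i). If $F_\mu(z)=\zeta$, then $z_A=\omega_A(z)$ and $z_B=\omega_B(z)$ are inverses of the inputs, and $z=z_A+z_B-\zeta$.

Conversely, let $z_A,z_B$ be inverses of the inputs such that $z=z_A+z_B-\zeta\in\C^+$. We use the fixed point map of Belinschi and Bercovici \cite{BB07}. The functions $h_A(w)=F_{\mu_A}(w)-w$ and $h_B(w)=F_{\mu_B}(w)-w$ have nonnegative imaginary part, so
$$f(w)=z+h_B(z+h_A(w))$$
maps $\C^+$ into $\{\Im w\ge\Im z\}$. It fixes both $z_A$ and $\omega_A(z)$. By the Schwarz lemma, a self-map of $\C^+$ other than the identity has at most one fixed point. Hence $z_A=\omega_A(z)$ and $F_\mu(z)=\zeta$, and then $z_B=\omega_B(z)$. Thus the points $z$ and the admitted pairs $(z_A,z_B)$ are in bijection.

It remains to compare multiplicities. The weights of $z_A$ and $z_B$ add up to more than one, so one of them, say that of $z_B$, exceeds $\frac12$. By \eqref{sum}, $z_B$ is simple. Let $K$ be the local inverse of $F_{\mu_B}$ with $K(\zeta)=z_B$, and put
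$$\Phi(w)=w+K(F_{\mu_A}(w))-F_{\mu_A}(w).$$
Then $\Phi\circ\omega_A$ is the identity near $z$, so $\omega_A'(z)\ne0$. Since $F_\mu=F_{\mu_A}\circ\omega_A$, the multiplicity of $z$ is that of $z_A$. This is the product of the multiplicities of $z_A$ and $z_B$.
\end{proof}

At a given $y$, only one of the inputs can use more than one of its inverses.

\begin{Th}\label{max}
Let $\mu=\mu_1\bxp\cdots\bxp\mu_n$ and $y\in\C^-$. If some input has no inverse at $y$, neither has $\mu$. Otherwise, number the inputs so that the leading inverse of $\mu_1$ has the least weight among the leading inverses. Then every inverse of $\mu$ at $y$ is formed with the leading inverses of $\mu_2,\ldots,\mu_n$. Consequently,
$$N_\mu(y)\le\max_jN_{\mu_j}(y),\qquad\val\mu\le\max_j\val\mu_j.$$
Moreover, $\val(\nu\bxp\nu)=1$ for every $\nu$.
\end{Th}

\begin{proof}
The first statement is contained in Theorem~\ref{rule}. Let $\ell_j$ be the leading weight of $\mu_j$, and let $j\ge2$. By \eqref{sum}, any other inverse of $\mu_j$ has defect at least $\ell_j\ge\ell_1$. Every inverse of $\mu_1$ has defect at least $1-\ell_1$. These two defects add up to at least one, so Theorem~\ref{rule} rejects the choice. For $\nu\bxp\nu$, either input may be numbered first, so both must use their leading inverse.
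\end{proof}

The theorem turns the pruning step of \cite{ON} into the following procedure. The inverses of the inputs can be supplied by companion matrices \cite{ON} or contour integrals \cite{CO}, where those methods apply.

\begin{algorithm} All inverses of a free sum

\smallskip\noindent
Given $y\in\C^-$ and the inverses of $\mu_1,\ldots,\mu_n$ at $y$, compute the inverses of $\mu_1\bxp\cdots\bxp\mu_n$ at $y$:
\begin{enumerate}
\item[\bf1:] If some list is empty, return the empty list. Otherwise let $w_j$ be an inverse of $\mu_j$ with largest imaginary part.
\item[\bf2:] Find $l$ minimizing $\Im w_l$, and set $c=\sum_{j\ne l}(w_j-1/y)$.
\item[\bf3:] Return $z+c$ for each inverse $z$ of $\mu_l$ with $\Im(z+c)>0$.
\end{enumerate}
\end{algorithm}

\subsection{Thresholds for the valence}

By Theorem~\ref{rule}, an inverse of one input survives only if its weight exceeds the total defect of the others. By \eqref{cost}, that defect is bounded below in terms of their variance. This gives the next two theorems.

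\begin{Th}\label{noise}
Let $\mu$ have diameter at most $D>0$, and let $\nu$ have variance $t>0$. Suppose either that $\nu$ is a free convolution of finitely many measures of diameter at most $d$, or that $\nu$ is a semicircle and $d=0$. Then
$$\val(\mu\bxp\nu)\le\val\nu\qquad\hbox{or}\qquad\val(\mu\bxp\nu)<\frac{(D+d)^2}t.$$
Conversely, for all $D,t>0$ and $d\ge0$, and every integer $k$ with $2\le k<(D+d)^2/t$, there are such measures with $\val\nu=1$ and $\val(\mu\bxp\nu)=k$.
\end{Th}

\begin{proof}
(Step 1) Every inverse of $\nu$ at $1/\zeta$ has defect at least $t/(d+|\zeta|)^2$. In the first case this follows by adding \eqref{cost} over the summands and using Theorem~\ref{rule}. The centered semicircle has one inverse $\zeta+t/\zeta$ if $|\zeta|^2>t$, and none otherwise. The defect of this inverse is exactly $t/|\zeta|^2$.

(Step 2) Suppose that $N_{\mu\bxp\nu}(1/\zeta)\ge k>\val\nu$ for an integer $k$, so that $k\ge2$. In Theorem~\ref{max}, the input that is restricted to its leading inverse must then be $\nu$. Hence the $k$th weight $a_k$ of $\mu$ exceeds the defect of that inverse. By Step 1 and \eqref{ak},
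$$kt<(d+|\zeta|)^2\min\left(1,\frac{D^2}{|\zeta|^2}\right)\le(D+d)^2.$$

(Step 3) Now let $kt<(D+d)^2$. Take $\mu$ and $\zeta$ from Proposition~\ref{extremal}, with $\zeta$ so close to $D$ that $t/|\zeta+d|^2<1/k$. It suffices to find $\nu$ of the required form, with valence one, that has an inverse of defect less than $1/k$. All $k$ inverses of $\mu$ then survive, and the valence cannot exceed $\val\mu=k$.

If $d=0$, the semicircle will do. If $d>0$, let $n$ be large and even, let
$$\nu_n=(1-\epsilon)\delta_0+\epsilon\delta_{-d},\qquad\epsilon(1-\epsilon)d^2=t/n,\quad\epsilon<\tfrac12,$$
and let $\nu$ be the free convolution of $n$ copies of $\nu_n$. It is a free square, so $\val\nu=1$. We have
$$F_{\nu_n}(z)=z+\epsilon d-\frac{t/n}{z+(1-\epsilon)d}.$$
As $n\to\infty$, $\nu_n$ therefore has an inverse $z\to\zeta$, whose weight $b$ satisfies
$$\frac1b=1+\frac{t/n}{|z+(1-\epsilon)d|^2}.$$
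Thus $n(1-b)\to t/|\zeta+d|^2<1/k$, and Theorem~\ref{rule} gives the required inverse of $\nu$.
\end{proof}

In the second theorem no input is distinguished, and each may have infinite valence.

\begin{Th}\label{clt}
Suppose that $\mu_1,\ldots,\mu_n$ have diameter at most $D>0$ and that
$$\Var\mu_1+\cdots+\Var\mu_n\ge2D^2.$$
Then $\val(\mu_1\bxp\cdots\bxp\mu_n)=1$. No constant smaller than $2$ has this property for all $n$.
\end{Th}

\begin{proof}
Suppose that the output has two inverses at $1/\zeta$, and number the inputs as in Theorem~\ref{max}. Then the second inverse of $\mu_1$ survives. Its weight $a$ satisfies
$$\sum_{j\ge2}(1-\ell_j)<a\le\tfrac12,$$
where $\ell_j$ is the leading weight of $\mu_j$. By \eqref{cost} and Proposition~\ref{light},
$$\sum_{j}\Var\mu_j\le\Var\mu_1+\Lambda_D(\zeta)\sum_{j\ge2}(1-\ell_j)<\Var\mu_1+a\Lambda_D(\zeta)\le2D^2,$$
contrary to the hypothesis. For any $t<2D^2$, the converse part of Theorem~\ref{noise} with $d=D$ and $k=2$ gives a free sum of valence two whose variance exceeds $t$.
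\end{proof}

\subsection{Examples}

\begin{example}
The maximum in Theorem~\ref{max} is attained for every pair of finite valences. Let $\val\mu_B\le\val\mu_A=m<\infty$, and choose $y$ with $N_{\mu_A}(y)=m$. Dilate $\mu_B$ by a factor tending to zero. Its valence is unchanged, while $F_{\mu_B}$ tends to the identity, so its leading weight at $y$ tends to one. Eventually all $m$ inverses of $\mu_A$ survive.
\end{example}

\begin{example}
Let $\mu_A=\frac12(\delta_{-p}+\delta_p)$ and $\mu_B=\frac12(\delta_{-q}+\delta_q)$, where $p>q>0$. At $\zeta=2ip$, the first has a double inverse of weight $\frac12$, and the second has an inverse of weight $\frac12(1+\sqrt{1-q^2/p^2})$. So $\val(\mu_A\bxp\mu_B)=2$ however close $q$ is to $p$, although the valence is one when $q=p$.
\end{example}

The last example shows that the diameter in Theorem~\ref{noise} cannot be replaced by a multiple of the standard deviation.

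\begin{propo}
There is a measure $\mu$ of finite variance such that $\val(\mu\bxp\nu)=\infty$ for every compactly supported $\nu$.
\end{propo}

\begin{proof}
For each $k\ge2$, center and shrink a measure from Proposition~\ref{extremal}. This gives $\mu_k$ on $[-1,1]$, with variance at most $2^{-k}$, and a $k$-fold inverse $w_k$ of weight $1/k$ at a point $1/\zeta_k$, where $|w_k|,|\zeta_k|\le1$. By \eqref{maassen},
$$h_k(z)=F_{\mu_k}(z)-z=-\int\frac{\ud\tau_k(x)}{z-x},$$
where $\tau_k$ has mass at most $2^{-k}$. It is carried by the poles of $F_{\mu_k}$, which lie in $[-1,1]$.

Let $\Delta_k$ be the disk with center $w_k$ and radius $\frac12\Im w_k$, and let $\epsilon_k>0$ be the minimum of $|F_{\mu_k}-\zeta_k|$ on its boundary. Choose real numbers $L_k\ge k+1$ that grow so fast that $|L_j-L_k|\ge3+1/\epsilon_k$ whenever $j\ne k$. By \eqref{maassen} again,
$$F_\mu(z)=z+\sum_{j\ge2}h_j(z-L_j)$$
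defines a measure $\mu$ of finite variance. For $w\in\partial\Delta_k$,
$$|F_\mu(w+L_k)-L_k-F_{\mu_k}(w)|\le\sum_{j\ne k}2^{-j}\epsilon_k<\epsilon_k.$$
Put $\zeta=\zeta_k+L_k$. By Rouch\'e's theorem, $\mu$ has $k$ inverses at $1/\zeta$ in $\Delta_k+L_k$, and their weights are at least $1/(2k)$.

Let $\nu$ have diameter at most $d$. Since $|\zeta|\ge k$, \eqref{lead} shows that for large $k$ it has an inverse of defect at most $d^2/(2k^2)<1/(2k)$. Hence $\val(\mu\bxp\nu)\ge k$ for all large $k$.
\end{proof}

\section{Free multiplicative convolution}\label{secmult}

Let $\mu\ne\delta_0$ be supported in $[0,\infty)$. The function that has to be inverted is now
$$T_\mu(z)=\int\frac x{z-x}\ud\mu(x).$$
In this section we take $y\in\C^+$, so that the solutions of $T_\mu(z)=y$ lie in $\C^-$. Put
$$w=\frac1z,\qquad\zeta=\frac y{1+y},\qquad\eta_\mu(w)=\frac{T_\mu(1/w)}{1+T_\mu(1/w)}.$$
The equation becomes $\eta_\mu(w)=\zeta$, where $\eta_\mu$ is a self-map of $\C^+$. Angles take the place of imaginary parts: the weight of a solution is $\arg w/\arg\zeta$, with both arguments in $(0,\pi)$. By Proposition~\ref{summult}, the weights again add up to at most one.

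\begin{Th}\label{mult}
Let $\mu_A,\mu_B\ne\delta_0$ be supported in $[0,\infty)$, and let $y\in\C^+$. Counted with multiplicity, the solutions of $T_{\mu_A\bxt\mu_B}(z)=y$ are exactly those of the numbers
$$z=z_Az_B\frac y{1+y},\qquad T_{\mu_A}(z_A)=T_{\mu_B}(z_B)=y,$$
that lie in $\C^-$. If the equations for $z_A$ and $z_B$ have $m$ and $n$ solutions, there are at most $\max(m,n)$ such numbers. If $\mu_A=\mu_B$, there is at most one.
\end{Th}

\begin{proof}
If an input is a point mass, the convolution is a dilation and the theorem is clear. Assume that neither is.

In the new variables the candidate is $w=w_Aw_B/\zeta$. Since the weights $a$ and $b$ of $w_A$ and $w_B$ lie in $(0,1]$, the angle $\arg w_A+\arg w_B-\arg\zeta$ lies in $(-\pi,\pi)$. Thus $w\in\C^+$ if and only if $a+b>1$. By Theorem~\ref{sub}(ii), every solution $w$ for the output is a candidate, with $w_A=\omega_A(w)$ and $w_B=\omega_B(w)$.

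Conversely, let $w\in\C^+$ be a candidate. The harmonic function $\arg\eta_{\mu_A}(v)-\arg v$ on $\C^+$ is nonnegative, because weights are at most one. It is not identically zero, because $\mu_A$ is not a point mass, so it is positive. The same holds for $\mu_B$. It follows that
$$f_A(v)=\frac{w\,\eta_{\mu_A}(v)}v\qquad\hbox{and}\qquad f_B(v)=\frac{w\,\eta_{\mu_B}(v)}v$$
map the sector $S=\{v:\arg w<\arg v<\pi\}$ into itself, and that $w_A$ and $\omega_A(w)$ lie in $S$. Both points are fixed by $f_B\circ f_A$. This map is not the identity: as $v\to-1$ it tends to $\eta_{\mu_B}(cw)/c\in\C^+$, where $c=-\eta_{\mu_A}(-1)>0$. Hence $w_A=\omega_A(w)$, so $w$ is a solution and $w_B=\omega_B(w)$.

One of the two weights, say $b$, exceeds $\frac12$, so $w_B$ is simple. Multiplicities are then compared as in Theorem~\ref{rule}, using $\Phi(v)=vK(\eta_{\mu_A}(v))/\eta_{\mu_A}(v)$, where $K$ is the local inverse of $\eta_{\mu_B}$. The bounds follow from the condition $a+b>1$ exactly as in Theorem~\ref{max}.
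\end{proof}

\section{Free compression}

For $0<\alpha<1$, the compression $\alpha\bxd\mu$ is the dilation by $\alpha$ of the free convolution power $\mu^{\bxp1/\alpha}$ \cite{NS}. It describes a principal block, of relative size $\alpha$, of a large randomly rotated matrix with spectral distribution $\mu$. Here the bound does not depend on $\mu$ at all.

\begin{Th}\label{comp}
Let $0<\alpha<1$ and $y\in\C^-$. The inverses of $\alpha\bxd\mu$ at $y$ are the points
$$z_i-\frac{1-\alpha}{\alpha y},$$
where $z_i$ runs over the inverses of $\mu$ at $\alpha y$ whose weight exceeds $1-\alpha$. Hence $\val(\alpha\bxd\mu)$ is nondecreasing in $\alpha$, is at most $\val\mu$, and satisfies
$$\val(\alpha\bxd\mu)<\frac1{1-\alpha}.$$
Every positive integer $k<1/(1-\alpha)$ is the valence of $\alpha\bxd\mu$ for some $\mu$.
\end{Th}

\begin{proof}
Let $t=1/\alpha$ and $\zeta=1/(\alpha y)$. The inverses of $\alpha\bxd\mu$ at $y$ are $\alpha$ times the solutions of $F_{\mu^{\bxp t}}(z)=\zeta$. Let $\omega$ be as in Theorem~\ref{sub}(iii). For such a solution $z$, the point $w=\omega(z)$ satisfies $F_\mu(w)=\zeta$ and $z=tw-(t-1)\zeta$.

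Conversely, let $F_\mu(w)=\zeta$ and put $z=tw-(t-1)\zeta$. Then $z\in\C^+$ if and only if the weight of $w$ exceeds $1-\alpha$. In that case $w$ and $\omega(z)$ are both fixed by
$$v\mapsto z+(t-1)(F_\mu(v)-v),$$
which maps $\C^+$ into $\{\Im v\ge\Im z\}$. So they are equal, and $z$ is a solution. Since $\omega$ has an analytic left inverse, its derivative does not vanish, and multiplicities agree.

By \eqref{sum}, fewer than $1/(1-\alpha)$ weights can exceed $1-\alpha$. For the last statement, use a point mass if $k=1$ and Proposition~\ref{extremal} if $k\ge2$.
\end{proof}

\begin{remark}
The case $\alpha\le\frac12$, and with it the statement about $\nu\bxp\nu$, can also be deduced from the Cauchy--Schwarz estimate behind the Lipschitz bounds of Biane \cite{Bi97} and Belinschi and Bercovici \cite{BB05}. We adapt that estimate in the next section, where we have no scalar weight.
\end{remark}

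\section{Free rectangular convolution}\label{secrect}

The rectangular convolution $\bxp_\lambda$ of Benaych-Georges \cite{BG} describes the singular values of a sum of large, independently rotated matrices with aspect ratio $\lambda\in(0,1]$. It is the second extension proposed in \cite{ON}. We regard it as an operation on the distributions of the \emph{squared} singular values. In this section all input measures are compactly supported in $[0,\infty)$ and differ from $\delta_0$. The function that has to be inverted is
$$H_\mu(s)=\frac{(1+T_\mu(s))(1+\lambda T_\mu(s))}s,\qquad s\in\Omega=\C\setminus[0,\infty),$$
which is the transform of \cite{BG} at $1/s$. The factors in the numerator are $sG_\mu(s)$ and $sG_{\lambda\mu+(1-\lambda)\delta_0}(s)$, so they do not vanish in $\Omega$.

\begin{Th}\label{rect}
Let $\mu_A,\mu_B\ne\delta_0$ be compactly supported in $[0,\infty)$, let $\mu_C=\mu_A\bxp_\lambda\mu_B$, and let $y\in\C$. If $H_{\mu_A}$ and $H_{\mu_B}$ take the value $y$ at $m$ and $n$ points of $\Omega$, then $H_{\mu_C}$ takes it at no more than $\max(m,n)$ points of $\Omega$. If $\mu_A=\mu_B$, then $H_{\mu_C}$ is one-to-one on $\Omega$.
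\end{Th}

We work with two variables. For $b=(b_1,b_2)$ with $s=b_1b_2\in\Omega$, define
$$\mathcal G_\mu(b)=\left(\frac{1+T_\mu(s)}{b_1},\ \frac{1+\lambda T_\mu(s)}{b_2}\right),\qquad h_\mu(b)=\frac1{\mathcal G_\mu(b)}-b,$$
where the reciprocal is taken in each component. The product of the components of $\mathcal G_\mu(b)$ is $H_\mu(s)$. Every $b\in(\C^+)^2$ has $b_1b_2\in\Omega$.

The functions $T_\mu/(1+T_\mu)$ and $\lambda T_\mu/(1+\lambda T_\mu)$ map $\C^+$ to $\C^-$. They are analytic off a compact subset of $[0,\infty)$, real on the rest of $\R$, and zero at infinity. They are therefore the Cauchy transforms of finite positive measures $\tau_1,\tau_2$ on $[0,\infty)$, and the components of $h=h_\mu$ are
$$h_k(b)=\int\frac{b_k}{x-b_1b_2}\ud\tau_k(x),\qquad k=1,2.$$
Subtraction gives
\begin{equation}\label{diff}
h_1(b)-h_1(c)=\int\frac{x(b_1-c_1)+b_1c_1(b_2-c_2)}{(x-b_1b_2)(x-c_1c_2)}\ud\tau_1(x),
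\end{equation}
and the case $c=\bar b$ reads
\begin{equation}\label{imh}
\Im h_1(b)=\int\frac{x\,\Im b_1+|b_1|^2\,\Im b_2}{|x-b_1b_2|^2}\ud\tau_1(x).
\end{equation}
The same formulas hold with the indices $1$ and $2$ exchanged. In particular $h$ maps $(\C^+)^2$ into itself.

Fix $y\ne0$. Call $b\in(\C^+)^2$ \emph{normalized} for $\mu$ if $H_\mu(b_1b_2)=y$ and the first component of $\mathcal G_\mu(b)$ has modulus one. Put $e_1=1$ and $e_2=\lambda/|y|$, and for $b,b'\in(\C^+)^2$ let
$$\rho(b,b')=\min_{k=1,2}\frac{\sqrt{\Im b_k\,\Im b_k'}}{e_k}.$$

\begin{lem}\label{expand}
If $b$ and $b'$ are normalized for $\mu$ and $b_1b_2\ne b_1'b_2'$, then
$$\rho(h_\mu(b),h_\mu(b'))\ge\rho(b,b').$$
\end{lem}

\begin{proof}
Let $s=b_1b_2$, $s'=b_1'b_2'$ and $\mathcal G_\mu(b)=(g_1,g_2)$, so that $|g_1|=1$ and $|g_2|=|y|$. Choose $\kappa$ of modulus one so that, at $c=(\kappa b_1',b_2'/\kappa)$, the first component of $\mathcal G_\mu$ is $g_1$. The second is then $g_2$, because their product is $y$. The point $c$ need not lie in $(\C^+)^2$, but $c_1c_2=s'\in\Omega$, so \eqref{diff} applies. We have
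$$h(b)-h(c)=c-b=(T_\mu(s')-T_\mu(s))\left(\frac1{g_1},\frac\lambda{g_2}\right).$$
Here $T_\mu(s')\ne T_\mu(s)$, since otherwise $H_\mu(s)=H_\mu(s')$ would force $s=s'$. Taking moduli in \eqref{diff} and cancelling this factor gives
$$e_1\le\int\frac{xe_1+|b_1b_1'|e_2}{|x-s||x-s'|}\ud\tau_1(x).$$
Multiply by $\rho(b,b')$, and use the Cauchy--Schwarz inequality together with \eqref{imh}:
\begin{align*}
\rho(b,b')e_1&\le\int\frac{x\sqrt{\Im b_1\Im b_1'}+|b_1b_1'|\sqrt{\Im b_2\Im b_2'}}{|x-s||x-s'|}\ud\tau_1(x)\\
&\le\sqrt{\Im h_1(b)\,\Im h_1(b')}.
\end{align*}
The second component is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rect}]
The value $0$ is never taken, so let $y\ne0$. For each solution $s\in\Omega$ of $H_{\mu_C}(s)=y$, take the square root $\sqrt s\in\C^+$ and choose $r>0$ so that $b=(r\sqrt s,\sqrt s/r)$ is normalized for $\mu_C$. Theorem~\ref{sub}(iv) gives points $\beta_A$ and $\beta_B$, normalized for $\mu_A$ and $\mu_B$, with
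\begin{equation}\label{pair}
\beta_B=b+h_{\mu_A}(\beta_A),\qquad\beta_A=b+h_{\mu_B}(\beta_B).
\end{equation}
Let $s_A$ and $s_B$ be the products of their components, so that $H_{\mu_A}(s_A)=H_{\mu_B}(s_B)=y$. Multiplying $\beta_A+\beta_B=b+1/\mathcal G_{\mu_C}(b)$ by $\mathcal G_{\mu_C}(b)$ and taking first components, we find that
$$T_{\mu_C}(s)=T_{\mu_A}(s_A)+T_{\mu_B}(s_B).$$
As $T_{\mu_C}(s)$ and $y$ determine $s$, different solutions $s$ give different pairs $(s_A,s_B)$.

Consider a second solution, and mark its data with primes. If $s_A\ne s_A'$, then \eqref{pair}, the positivity of $\Im b$ and $\Im b'$, and Lemma~\ref{expand} give
$$\rho(\beta_B,\beta_B')>\rho(h_{\mu_A}(\beta_A),h_{\mu_A}(\beta_A'))\ge\rho(\beta_A,\beta_A').$$
If $s_B\ne s_B'$, we get the opposite strict inequality. So no two of the pairs differ in both coordinates. It follows that all the pairs have the same first coordinate or all have the same second coordinate. Hence there are at most $\max(m,n)$ of them.

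If $\mu_A=\mu_B$, the exchanged points $(\beta_B,\beta_A)$ are also normalized and also satisfy \eqref{pair}. Using them as the primed data shows that $s_A=s_B$. Two different pairs would then differ in both coordinates, so there is at most one.
\end{proof}

\section{Extensions}

We leave the following questions open.
\begin{itemize}
\item For each $k\ge3$, what is the largest variance of a free sum of measures of diameter at most one that has valence $k$? For $k=2$ the supremum is $2$, by Theorem~\ref{clt}. Theorem~\ref{noise} shows that in general it is at least $4/k$.
\item What are the analogues of the thresholds $D^2/k$ and $2D^2$ for multiplicative and rectangular convolution?
\item Theorems~\ref{rule} and~\ref{max} reduce the inversion of the output's Cauchy transform to that of the inputs. We have not analyzed the convergence of the remaining step of \cite{ON}, the least squares recovery of the density, when the output is supported on several intervals.
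\end{itemize}

\appendix

\section{Known properties of the transforms}\label{app}

The functions $F_\mu$ are exactly the analytic self-maps of $\C^+$ with $F(iY)\sim iY$ as $Y\to\infty$, and they satisfy $\Im F_\mu(z)\ge\Im z$. The measures of mean zero and variance $v$ correspond exactly to the functions
\begin{equation}\label{maassen}
F_\mu(z)=z-\int\frac{\ud\tau(x)}{z-x},
\end{equation}
where $\tau$ is a positive measure of mass $v$. See Maassen \cite{Ma}.

The next proposition is the rank-one case of a classical inequality for the eigenvalues of a dissipative operator \cite{GK}, and the one after it is the multiplicative counterpart. We include short proofs.

\begin{propo}\label{sumadd}
For every $\mu$ and $\zeta\in\C^+$, the solutions $z_i\in\C^+$ of $F_\mu(z)=\zeta$, counted with multiplicity, satisfy $\sum_i\Im z_i\le\Im\zeta$. If $\mu$ consists of $n$ atoms, there are exactly $n$ solutions and equality holds.
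\end{propo}

\begin{proof}
Let $\mu=\sum_{j=1}^np_j\delta_{x_j}$, with distinct $x_j$ and positive $p_j$. The solutions are the $n$ roots of
$$\prod_j(z-x_j)-\zeta\sum_jp_j\prod_{l\ne j}(z-x_l).$$
They lie in $\C^+$, because $G_\mu$ takes values in $\C^-$ only there, and their sum is $\sum_jx_j+\zeta$.

In general, approximate $\mu$ weakly by finitely supported measures. The transforms converge locally uniformly on $\C^+$. By Hurwitz's theorem, any finite list of solutions for $\mu$ is a limit of lists of solutions for the approximating measures, so it satisfies the inequality.
\end{proof}

\begin{propo}\label{summult}
Let $\mu\ne\delta_0$ be supported in $[0,\infty)$ and let $y\in\C^+$. The solutions $z_i$ of $T_\mu(z)=y$, counted with multiplicity, satisfy
$$\sum_i\arg\frac1{z_i}\le\arg\frac y{1+y}.$$
\end{propo}

\begin{proof}
Suppose first that $\mu$ has $n$ atoms $x_j>0$, with masses $p_j$. The solutions are the $n$ roots of
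$$y\prod_j(z-x_j)-\sum_jp_jx_j\prod_{l\ne j}(z-x_l).$$
They lie in $\C^-$, and their product is $\frac{1+y}y\prod_jx_j$. The two sides of the inequality therefore agree modulo $2\pi$. Both are continuous in $y\in\C^+$, and both tend to zero as $y\to\infty$, since the roots then tend to the $x_j$. So they are equal. The general case follows from Hurwitz's theorem as before, because $x/(z-x)$ is a bounded continuous function of $x$.
\end{proof}

Subordination is due to Voiculescu \cite{V93,V00} and Biane \cite{Bi98}. For parts (i) and (ii) in the form below, see \cite{BB07} or \cite[Theorems 2.1 and 2.4]{CG}. For part (iii), see \cite{BB04}.

\begin{Th}\label{sub}
\leavevmode
\begin{enumerate}
\item[(i)] For any $\mu_A,\mu_B$ there are analytic self-maps $\omega_A,\omega_B$ of $\C^+$ such that
$$F_{\mu_A\bxp\mu_B}(z)=F_{\mu_A}(\omega_A(z))=F_{\mu_B}(\omega_B(z))=\omega_A(z)+\omega_B(z)-z.$$
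\item[(ii)] For $\mu_A,\mu_B\ne\delta_0$ on $[0,\infty)$ there are analytic self-maps $\omega_A,\omega_B$ of $\C^+$ such that
$$\eta_{\mu_A\bxt\mu_B}(w)=\eta_{\mu_A}(\omega_A(w))=\eta_{\mu_B}(\omega_B(w))=\omega_A(w)\omega_B(w)/w.$$
\item[(iii)] For any $\mu$ and $t>1$ there is an analytic self-map $\omega$ of $\C^+$ such that
$$F_{\mu^{\bxp t}}=F_\mu\circ\omega,\qquad t\omega(z)-(t-1)F_\mu(\omega(z))=z.$$
\item[(iv)] In the setting of Section~\ref{secrect}, for each $b\in(\C^+)^2$ there are $\beta_A,\beta_B\in(\C^+)^2$ such that
$$\mathcal G_{\mu_C}(b)=\mathcal G_{\mu_A}(\beta_A)=\mathcal G_{\mu_B}(\beta_B),\qquad\beta_A+\beta_B=b+1/\mathcal G_{\mu_C}(b).$$
\end{enumerate}
\end{Th}

Part (iv) is the operator-valued subordination theorem of Belinschi, Mai and Speicher \cite{BMS} over the algebra $\C^2$. To see this, take complementary projections $p_1,p_2$ in a tracial von Neumann algebra, with traces in the ratio $\lambda:1$. If $A=p_1Ap_2$ and $AA^*$ has distribution $\mu_A$ in the corner defined by $p_1$, then $\mathcal G_{\mu_A}$ is the Cauchy transform of $A+A^*$ with values in $\C p_1\oplus\C p_2$. If two such elements $A,B$ are free over this algebra, then $(A+B)(A+B)^*$ has distribution $\mu_A\bxp_\lambda\mu_B$ \cite{BG}.

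\end{document}
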